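# Long Paths Are Enough: Determinacy of Finite Regular Path Queries Is Undecidable on Strings and on Every Graph Class of Unbounded Tree-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch, Marcinkowski and Ostropolski-Nalewaja proved that query determinacy is undecidable for finite unions of path queries. Their databases contain large grids and vertices of unbounded degree. We show that neither is needed. With the alphabet part of the input, the problem is undecidable over strings and over trees, even when the query to be determined is a single word. It is also undecidable over the databases whose underlying undirected graph lies in $\mathcal C$, for *every* class $\mathcal C$ whose graphs contain arbitrarily long paths. Among classes of finite graphs of bounded degree this condition is exact: over all the others, determinacy is decidable.

## 1 Introduction

**Query determinacy problem (QDP) over a class of databases.** Suppose that we know the answers to some queries, called views, and want the answer to one more query. Usually we also know something about the shape of the data. It may be a log, a document tree or a planar network. This knowledge can help, so each class $\mathcal D$ of databases has its own determinacy problem:

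> An instance consists of a finite set $\mathcal Q$ of views and a query $Q_0$.
>
> We ask whether $\mathcal Q$ *determines $Q_0$ over $\mathcal D$*: do any two databases from $\mathcal D$ that agree on every view also agree on $Q_0$?

Our views and queries are *finite regular path queries* (FRPQs). Such a query is a finite language, and it returns the endpoints of the walks that spell one of its words. We call the resulting problem QDP-FRPQ, and ask how simple the data must be for it to become decidable.

### 1.1 The context

**QDP over all databases.** Decidability for regular path queries was posed as a problem in [CGLV02]. Afrati [A11] gave an algorithm for single-word views and queries. Francis [F17] gave one for a one-letter alphabet and a single-word query that is long enough relative to the views. Głuch, Marcinkowski and Ostropolski-Nalewaja proved undecidability, first for regular languages [GMO18] and then for finite ones [GMO19]. Some variants are decidable, among them monotone determinacy [CGLV02, FSS15] and determinacy under semantics that return whole trails or shortest walks [F26].

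**QDP over restricted databases.** Undecidability over one class does not in general transfer to a smaller or a larger class. The proof in [GMO19] covers the classes that contain its counterexamples. These contain grids with two further vertices adjacent to the whole grid, so the proof says nothing about trees, planar graphs, bounded degree or bounded treewidth.

On strings and trees, negative results are known for stronger views. A single path already serves as the witness in the undecidability proof for context-free views [FSS15, Proposition 3.1]. Determinacy is also undecidable for tree transducers that may copy [BEM17]. We know of no such result for regular path queries.

### 1.2 Our contribution

The *underlying graph* of a database forgets the directions, labels and multiplicities of its edges. For a class $\mathcal C$ of undirected graphs, "over $\mathcal C$" means over all databases whose underlying graph is in $\mathcal C$. The alphabet is not fixed, and a database may contain letters that no query mentions.

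**Theorem 1.1.** *Let $\mathcal C$ be any class of graphs, finite or infinite, in which arbitrarily long paths occur as subgraphs. Then QDP-FRPQ over $\mathcal C$ is undecidable.*

For finite graphs the hypothesis says that $\mathcal C$ has unbounded tree-depth [NO12]. No closure or computability assumption is made. The theorem of [GMO19] consists of two special cases: all graphs, and all finite graphs.

For the simplest data we get more. An *oriented forest* is a forest in which each edge has one direction and one label. A *string* is a finite directed path with one label on each edge.

**Theorem 1.2.** *QDP-FRPQ is undecidable over every class of oriented forests that contains all strings, even when $Q_0$ is a single word.*

This covers the class of strings itself and the class of rooted trees, on which even monadic second order logic is decidable. Determinacy is harder because it concerns two strings, which may order the same vertices differently.

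Two further results mark the limits.

**Theorem 1.3.** *Let $\mathcal C$ be a class of finite graphs of bounded degree. Then QDP-FRPQ over $\mathcal C$ is decidable if and only if the lengths of paths in $\mathcal C$ are bounded.*

**Theorem 1.4.** *For each $d$ there is a decidable set of FRPQ instances that contains every instance for which determinacy fails over graphs of degree at most $d$, and no instance for which determinacy holds over all (finite and infinite) databases.*

The reduction in [GMO19] yields a counterexample in one case and unrestricted determinacy in the other. By Theorem 1.4, the counterexamples of any such reduction have unbounded degree. In particular, no single reduction can serve all the classes in Theorem 1.1.

**Remark.** We do not classify the classes that have bounded tree-depth and unbounded degree.

**Organization of the paper.** Section 2 explains the idea and Section 3 fixes notation. In Section 4 we specify two reductions and derive Theorems 1.1 and 1.2 from them. Their common part is built in Section 5. The first reduction is in Section 6 and the second in Sections 7 and 8. Section 9 proves Theorems 1.3 and 1.4.

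## 2 How this paper relates to [GMO19]

We take three devices from [GMO18, GMO19]:

- Letters are *cold* or *warm*, and views hide the difference. A similar doubling of the alphabet appears in [FSS15].
- Forbidden words are put both in the views and in $Q_0$.
- A *hub*, a vertex close to all others, lets a finite query inspect an unbounded structure.

Their grid has to go. We write a computation twice, and interleave the two copies in one way in the first database and in another way in the second. Comparing a computation with a shifted copy of itself is a classical idea, familiar from Post's correspondence problem and from two-tape automata [P46, RS59]. If $\mathcal C$ has hubs close to arbitrarily long paths, this encoding and the three devices suffice.

The main difficulty is a class without such hubs, about which we know nothing else. Here $Q_0$ cannot see an error made far into the computation. We use the class itself to exclude errors. Take a long path whose initial segment is close to its first vertex, with this segment as long as $\mathcal C$ permits. Our views carry the effect of any error back to the beginning of the path. There it forces one more vertex to be close to the first one, which $\mathcal C$ does not permit.

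## 3 Preliminaries and notations

**Databases.** A database is a directed graph, possibly infinite, whose edges carry letters from a fixed countably infinite supply. Several edges may join the same vertices. Its underlying graph has the same vertices, and two distinct vertices are adjacent if some edge joins them. Classes are closed under isomorphism. *Walks* in databases are directed and may repeat vertices. *Paths* in undirected graphs have distinct vertices and need not be induced.

**Queries.** Views and queries are languages of nonempty words. We write $D\models L(u,v)$ if some walk from $u$ to $v$ in $D$ spells a word of $L$, and $L(D)$ for the set of such pairs. Databases that agree on $L$ and on $L'$ also agree on $LL'$. The set $\Gamma^{\le m}$ includes the empty word $\varepsilon$.

**Red-green counterexamples.** A *counterexample* for $(\mathcal Q,Q_0)$ is a tuple $(G,R,a,b)$ such that the databases $G$ (green) and $R$ (red) agree on all views, $G\models Q_0(a,b)$, and $R\not\models Q_0(a,b)$. Determinacy over $\mathcal D$ fails exactly when there is a counterexample with $G,R\in\mathcal D$. A counterexample *fits in* a graph $H$ if each of its two underlying graphs is isomorphic to a subgraph of $H$.

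**Observation 3.1** (as in [GMO18]). *Let $Q_0=Q_{start}\cup F$, where $\{w\}$ is a view for every $w\in F$. In every counterexample, no word of $F$ leads from $a$ to $b$ in either database, and $G\models Q_{start}(a,b)$.*

*Proof.* Such a word would lead from $a$ to $b$ in both databases, giving $R\models Q_0(a,b)$. ∎

**Spokes.** A *spoke language* consists of five words, of lengths $1,\dots,5$, written with fifteen distinct fresh letters.

Let $U$ be a set of vertices at distance between 1 and 5 from a vertex $h$ of a graph $H$, and let $X$ be a spoke language. To *draw $X$-spokes from $h$ to $U$*, choose a shortest path from $h$ to each $u\in U$ and add directed edges along it that spell the word of $X$ of that length. First letters then occur only on edges leaving $h$, and last letters only on edges entering $U$. Hence $X$ returns exactly $\{h\}\times U$, however the paths overlap. Spokes from $U$ to $h$ are drawn symmetrically.

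## 4 Source of undecidability

**Definition 4.1.** A *queue machine* $M$ has a finite alphabet $A$, a finite set $S$ of states with distinct elements $s_0$ and $f$, an initial queue $\pi_0\in A^2$, and a partial function $\delta:S\times A\to S\times A^*$. We require that $\delta(f,\sigma)=(f,\varepsilon)$ for all $\sigma$, and that every other transition has a nonempty word.

The machine starts in $s_0$. In state $s$ it removes the first letter $\sigma$ of the queue and, if $\delta(s,\sigma)=(s',\pi)$, appends $\pi$ and enters $s'$. It *accepts* if it reaches $f$, after which it empties the queue and stops. It *rejects* if it meets an undefined transition.

Let $\pi_i$ be the word appended in step $i$. The *history* of $M$ is the sequence of letters $\sigma_1\sigma_2\ldots=\pi_0\pi_1\pi_2\ldots$. Step $i$ removes $\sigma_i$.

**Lemma 4.2.** *No decidable set contains all accepting queue machines and no rejecting one.*

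*Proof.* The corresponding fact for Turing machines is standard [R87]. A queue machine simulates a Turing machine in the usual way, by rotating a configuration and an end marker through the queue.

To meet our normal form, take a dummy letter $\square$, start with $\square\square$, and append the initial configuration in the first step. Afterwards, outside $f$, append $\square$ whenever the simulation would append nothing, and put each removed $\square$ back without changing state. ∎

**Definition 4.3.** For $k\le n$, a *$(k,n)$-comet* in a graph $H$ is a path $u_0,u_1,\dots,u_n$ such that $u_1,\dots,u_k$ are all at distance at most 5 from $u_0$ in $H$.

We will construct computable functions $\mathfrak R$ and $\mathfrak R_{k,n}$, from queue machines to FRPQ instances, with the following properties.

**Lemma 4.4.**

1. *If $M$ accepts, there is $N$ such that, for every graph $H$ with an $(N,N)$-comet, some counterexample for $\mathfrak R(M)$ fits in $H$.*
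2. *If $M$ rejects, then $\mathfrak R(M)$ has no counterexample.*

**Lemma 4.5.** *Let $k\ge5$ and $n\ge k+3$. The query of $\mathfrak R_{k,n}(M)$ is $\{q\}\cup F$, where $q\notin F$ and $\{w\}$ is a view for each $w\in F$. Moreover:*

1. *If $M$ accepts, there is $N\ge k$ such that, for every graph $H$ with a $(k,N)$-comet, some counterexample for $\mathfrak R_{k,n}(M)$ fits in $H$. If $k=5$, its two databases are strings.*
2. *If $M$ rejects, then in every counterexample the underlying graph of $G$ has a $(k+1,n)$-comet.*

*Proof of Theorem 1.1.* A counterexample that fits in some $H\in\mathcal C$ gives a counterexample over $\mathcal C$. Indeed, we can add the missing vertices and edges of $H$ to each database, labelling the new edges with a letter that does not occur in the instance.

Call $k$ *attainable* if for every $n\ge k$ some graph in $\mathcal C$ has a $(k,n)$-comet. Since $\mathcal C$ has arbitrarily long paths, 5 is attainable. If every $k\ge5$ is attainable, use $\mathfrak R$.

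Otherwise fix an attainable $k\ge5$ such that $k+1$ is not attainable. Then for some $n$ no graph in $\mathcal C$ has a $(k+1,n)$-comet. This stays true when $n$ grows, so we may take $n\ge k+3$ and use $\mathfrak R_{k,n}$. The constants $k$ and $n$ depend only on $\mathcal C$.

In both cases, accepting machines are mapped to instances with a counterexample over $\mathcal C$, and rejecting machines to instances without one. Apply Lemma 4.2. ∎

*Proof of Theorem 1.2.* Take $\mathfrak R_{5,8}(M)$ and replace its query by $\{q\}$. If $M$ accepts, the two strings remain a counterexample, by Observation 3.1.

Suppose that $M$ rejects and that two oriented forests form a counterexample $(G,R,a,b)$ for $\{q\}$. The only walk from $a$ to $b$ in $G$ spells $q$. So no word of $F$ leads from $a$ to $b$ in $G$, and hence none does in $R$. We thus have a counterexample for $\{q\}\cup F$, and $G$ contains a $(6,8)$-comet. But in a forest the distance from $u_0$ to $u_6$ is 6. Again Lemma 4.2 applies. ∎

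## 5 One computation, two strings

Fix a queue machine $M$.

### 5.1 Letters and core views

The *control graph* has a cold part and a warm part. Each part has a *source*, whose only arc leads to the *root* of that part. These two arcs are called $\iota_C$ and $\iota_W$. Every other node has a *kind*, $\mathsf{get}$ or $\mathsf{put}$, and a *symbol* from $A$. Sources and roots count as being of both kinds, and roots have the symbol $\triangleright\notin A$.

**The warm part.** Its remaining nodes are $(\mathsf{get},\sigma)$ and $(\mathsf{put},\sigma)$ for $\sigma\in A$. For all $\sigma,\sigma'$ it has the arcs
$$\text{root}\to(\mathsf{get},\sigma),\qquad(\mathsf{get},\sigma)\to(\mathsf{put},\sigma),\qquad(\mathsf{put},\sigma)\to(\mathsf{get},\sigma').$$

**The cold part.** Its remaining nodes are the tuples $(\kappa,\sigma,s,\pi)$. Here $\kappa$ is the kind, $\sigma$ is the symbol, $s\in S$, and $\pi$ is a suffix of $\pi_0$ or of a word occurring in $\delta$. The pair $(s,\pi)$ is the *memory* of the node, and the root has memory $(s_0,\pi_0)$.

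- A node with memory $(s,\sigma\pi)$ has one outgoing arc, to $(\mathsf{put},\sigma,s,\pi)$.
- A node with memory $(s,\varepsilon)$ has an arc to $(\mathsf{get},\sigma,s',\pi')$ whenever $\delta(s,\sigma)=(s',\pi')$.

The arcs of the control graph are our letters. They form the alphabet $\Gamma=\Gamma_C\cup\Gamma_W$, split by temperature. A word is *legal* if each of its arcs begins where the preceding one ends. All letters of a legal word have the same temperature.

For each kind $\kappa$ and each $\sigma\in A\cup\{\triangleright\}$ we define a *core view* $V_{\kappa,\sigma}$. It consists of the nonempty legal words that lead from a node of kind $\kappa$ to a node of kind $\kappa$ with symbol $\sigma$, with no node of kind $\kappa$ in between.

These languages are finite. In the warm part, kinds alternate. In the cold part, each arc into a node $(\mathsf{put},\dots)$ shortens the word in memory, which bounds the words of $V_{\mathsf{get},\sigma}$. If an intermediate get-node is followed by another get-node, it was entered by a transition appending nothing. Its memory is then $(f,\varepsilon)$, and no put-node is reachable from it. So the words of $V_{\mathsf{put},\sigma}$ have length at most 2.

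Let $m\ge2$ bound the lengths of all words in core views. Note that $V_{\kappa,\triangleright}=\{\iota_C,\iota_W\}$. Let $e$ be the only arc leaving the cold root, and put $\mathit{Init}=V_{\mathsf{put},\triangleright}V_{\mathsf{put},\sigma_1}$. Then
$$\text{the only legal cold word in }\mathit{Init}\text{ is }\iota_Ce.\tag{1}$$

The *$\kappa$-trace* of a legal word beginning with $\iota_C$ or $\iota_W$ is the sequence of symbols of the nodes of kind $\kappa$ that it enters.

### 5.2 If the machine accepts

**Lemma 5.1.** *If $M$ accepts, there are strings $S_C$ and $S_W$ that have the same vertices and the same first vertex, and agree on all core views. The word of $S_C$ is legal and begins with $\iota_Ce$. The word of $S_W$ is legal and begins with $\iota_W$.*

*Proof.* Let the history be $\sigma_1\dots\sigma_t$. The run has $t$ steps and the last one appends nothing. Follow the run in the cold part, from the source to the get-node of step $t$. Both traces of the resulting word are $\triangleright\sigma_1\dots\sigma_t$. The warm word that visits the source, the root, and then
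$$(\mathsf{get},\sigma_1),(\mathsf{put},\sigma_1),\dots,(\mathsf{get},\sigma_t),(\mathsf{put},\sigma_t)$$
has the same traces.

Turn both words into strings. Identify their source positions, their root positions, their $i$-th get positions and their $i$-th put positions. In either string, $V_{\kappa,\sigma}$ returns the pairs of consecutive positions of kind $\kappa$ of which the second has symbol $\sigma$. ∎

### 5.3 If the machine rejects

Let $G$ and $R$ be any databases that agree on the core views. A *$\kappa$-strand from $v_0$* with trace $\rho_1\dots\rho_j$, where $\rho_1=\triangleright$, is a sequence of vertices $v_0,\dots,v_j$ such that $V_{\kappa,\rho_i}(v_{i-1},v_i)$ holds for all $i$. This notion is the same in $G$ and in $R$. A *realisation* of the strand in one of the databases is a concatenation of $j$ walks witnessing these facts there.

Two properties follow directly from the definitions.

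- **(S1)** Suppose a walk spells a legal word beginning with $\iota_C$ or $\iota_W$. Then its positions of kind $\kappa$ form a $\kappa$-strand from its first vertex, whose trace is the $\kappa$-trace of the word.
- **(S2)** Suppose a realisation of a $\kappa$-strand spells a legal word. Then this word begins with $\iota_C$ or $\iota_W$, ends at a node of kind $\kappa$, and has the trace of the strand as its $\kappa$-trace.

**Definition 5.2.** A set $K$ of vertices is *safe for $v$* if, for every strand from $v$ contained in $K$:

- all its realisations in $G$ are legal and cold;
- all its realisations in $R$ are legal and warm;
- all these realisations stay inside $K$.

**Lemma 5.3.** *Suppose that $K$ is safe for $v$, and that $G$ has a walk from $v$ inside $K$ spelling $\iota_Ce$. Then $M$ does not reject.*

*Proof.* Suppose it does. Then its history is finite and it never enters $f$, so every step appends a letter. We get a contradiction by proving, for every $j\ge1$, that the history has at least $j$ letters and that $K$ contains a put-strand from $v$ with trace $\triangleright\sigma_1\dots\sigma_j$.

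The given walk settles $j=1$. Given the strand for $j$, realise it in $R$. The realisation is legal, warm, inside $K$, and ends at a put-node. In the warm part each $(\mathsf{put},\sigma)$ directly follows $(\mathsf{get},\sigma)$. So (S1) and (S2) give a get-strand from $v$ in $K$ with the same trace.

Realise this get-strand in $G$. The realisation is legal, cold, inside $K$, and has get-trace $\triangleright\sigma_1\dots\sigma_j$. By the definition of the cold arcs it follows the first $j$ steps of $M$, and its put-trace is $\triangleright\pi_0\pi_1\dots\pi_{j-1}$. The word $\pi_0\dots\pi_{j-1}$ is a prefix of the history with at least $2+(j-1)=j+1$ letters. By (S1), an initial part of the corresponding put-strand is the strand for $j+1$. ∎

## 6 The function $\mathfrak R$: when hubs are available

This section adapts the hub edges of [GMO19]. Take fresh letters $\alpha_C,\alpha_W$ and four spoke languages $X_C,X_W,Y_C,Y_W$. Their letters have the temperature shown by the index. Write $\bar\tau$ for the temperature opposite to $\tau$.

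A *test word* is a word $xwy$ with $x\in X_C\cup X_W$, $w\in\Gamma^{\le4m}$ and $y\in Y_C\cup Y_W$. It is *$\tau$-proper* if all its letters have temperature $\tau$ and $w$ is legal. Let
$$F=\{\alpha_\tau t:\ \tau\in\{C,W\},\ t\text{ is a test word that is not }\tau\text{-proper}\}.$$

The views of $\mathfrak R(M)$ are the core views, the view $\{\alpha_C,\alpha_W\}$, the singletons $\{w\}$ for $w\in F$, and, for both temperatures,
$$\mathit{In}_\tau=X_\tau\Gamma_\tau^{\le m}\cup X_{\bar\tau},\qquad\mathit{Out}_\tau=\Gamma_\tau^{\le m}Y_\tau\cup Y_{\bar\tau}.$$
The query is $Q_{start}\cup F$, where $Q_{start}=\alpha_CX_C\,\iota_Ce\,Y_C$.

*Proof of Lemma 4.4(1).* Let $U$ be the vertex set of the strings from Lemma 5.1, let $a$ be their first vertex, and let $N=|U|$. Given an $(N,N)$-comet in $H$, lay $S_C$ along $u_1,\dots,u_N$ and put $b=u_0$. Draw $X_C$-spokes from $b$ to $U$ and $Y_C$-spokes from $U$ to $b$. Add an $\alpha_C$-edge from $a$ to $b$. This is $G$. Build $R$ in the same way in a second copy of $H$, using $S_W$ and the warm letters, and again call the first vertex of the comet $b$.

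The core views agree by Lemma 5.1. In both databases, $\{\alpha_C,\alpha_W\}$ returns only $(a,b)$, each $\mathit{In}_\tau$ returns $\{b\}\times U$, each $\mathit{Out}_\tau$ returns $U\times\{b\}$, and no word of $F$ occurs. Finally, $G\models Q_{start}(a,b)$, while $R$ has no cold letter. ∎

*Proof of Lemma 4.4(2).* Let $(G,R,a,b)$ be a counterexample. We show that $M$ does not reject. By Observation 3.1, $G$ contains a walk
$$a\xrightarrow{\ \alpha_C\ }h\xrightarrow{\ X_C\ }v\xrightarrow{\ \iota_Ce\ }v'\xrightarrow{\ Y_C\ }b.$$

**Principle I.** *Every test word leading from $h$ to $b$ in $G$ is $C$-proper. Every test word leading from $h$ to $b$ in $R$ is $W$-proper.*

The first statement follows from Observation 3.1. So does the second, provided that $R\models\alpha_W(a,h)$. Suppose this fails. Then $R\models\alpha_C(a,h)$, and all test words from $h$ to $b$ in $R$ are $C$-proper. Since $X_C\subseteq\mathit{In}_W$ and $Y_C\subseteq\mathit{Out}_W$, some word of $\mathit{In}_W\,\mathit{Init}\,\mathit{Out}_W$ leads from $h$ to $b$ in $R$. It is a test word, hence $C$-proper, and by (1) it belongs to $X_C\iota_CeY_C$. Thus $R\models Q_{start}(a,b)$, a contradiction.

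Call a vertex $u$ *anchored* if
$$G\models X_C(h,u)\wedge Y_C(u,b)\quad\text{and}\quad R\models X_W(h,u)\wedge Y_W(u,b).$$

**Principle II.** *If $G\models(X_C\Gamma_C^{\le m})(h,u)$ and $G\models(\Gamma_C^{\le m}Y_C)(u,b)$, then $u$ is anchored. The same holds with $R,W$ in place of $G,C$.*

Indeed, $R$ satisfies $\mathit{In}_C(h,u)$ and $\mathit{Out}_C(u,b)$. The two witnesses together spell a test word, which is warm by Principle I. So their words are in $X_W$ and $Y_W$. Consequently $G$ satisfies $\mathit{In}_W(h,u)$ and $\mathit{Out}_W(u,b)$. These witnesses are cold by Principle I, so their words are in $X_C$ and $Y_C$. The other case is symmetric.

Let $K$ be the set of anchored vertices. By Principle II it contains the walk from $v$ to $v'$. We check that $K$ is safe for $v$.

Take a strand in $K$ and a realisation of it in $G$. Consider the part of the realisation that corresponds to one step of the strand, or to two consecutive steps. Its ends are anchored, so it extends to a walk from $h$ to $b$ spelling a test word. By Principle I this part is legal and cold. Hence the whole realisation is legal and cold. Each step has length at most $m$, so all its vertices are anchored by Principle II. Realisations in $R$ are handled symmetrically.

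Lemma 5.3 completes the proof. ∎

## 7 The function $\mathfrak R_{k,n}$: when they are not

Fix $k\ge5$ and $n\ge k+3$. Extend each part of the control graph by a directed path that ends at its source. Number the nodes of this path $0,\dots,n$, node $n$ being the source. The two paths visit the numbers in different orders:
$$\text{cold:}\quad0,1,\dots,n;\qquad\qquad\text{warm:}\quad0,\ k+1,\ k+2,\ 1,\dots,k,\ k+3,\dots,n.$$

Let $\Gamma'\supseteq\Gamma$ be the set of all arcs. Temperature and legality extend to $\Gamma'$. The new nodes have no kind, so the core views do not change.

Write $i\prec j$ if $i$ precedes $j$ in both orders. In that case let $c_{i,j}$ and $w_{i,j}$ be the cold and the warm word leading from node $i$ to node $j$. We have $0\prec i\prec n$ whenever $0<i<n$, and also $k+1\prec k+2$. The orders were chosen so that
$$w_{0,k+1},\quad w_{k+1,k+2}\quad\text{and}\quad c_{k+1,k+2}\quad\text{are single letters.}\tag{2}$$

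Now let $F$ be the set of all illegal words over $\Gamma'$ of length at most $3n+m+1$. The views of $\mathfrak R_{k,n}(M)$ are:

1. the core views;
2. $P_{i,j}=\{c_{i,j},w_{i,j}\}$, for all $i\prec j$;
3. $B_i=\{w_{0,i}\}\cup Z_i$, for $6\le i\le k$, where each $Z_i$ is a fresh spoke language;
4. $\{w\}$, for all $w\in F$.

Views in the first two groups are called *plain*. All their words are legal. The query is $\{q\}\cup F$, where $q=c_{0,n}\iota_Ce$. This word is legal, so $q\notin F$.

*Proof of Lemma 4.5(1).* Call the first vertex of $S_C$ and $S_W$ by the name $u_n$, and take new vertices $u_0,\dots,u_{n-1}$. Prefix $S_C$ by a path that spells $c_{0,n}$ and visits the $u_i$ in the cold order. Prefix $S_W$ by a path that spells $w_{0,n}$ and visits them in the warm order. Let $N$ be the common length of the resulting strings.

Let $R$ be the warm string. To obtain $G$, lay the cold string along a $(k,N)$-comet of $H$ and draw a $Z_i$-spoke from $u_0$ to $u_i$ for $6\le i\le k$. Both underlying graphs embed in $H$. If $k=5$, no spoke is drawn and $G$ is a string.

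The core views agree by Lemma 5.1. In both databases, $P_{i,j}$ returns only $(u_i,u_j)$, $B_i$ returns only $(u_0,u_i)$, and no word of $F$ occurs. The word $q$ occurs in $G$ and not in $R$. ∎

## 8 How an error lengthens the comet (proof of Lemma 4.5(2))

Suppose that $M$ rejects and that $(G,R,a,b)$ is a counterexample for $\mathfrak R_{k,n}(M)$. By Observation 3.1, no word of $F$ leads from $a$ to $b$ in either database, and some walk from $a$ to $b$ in $G$ spells $q$. Let $a=u_0,u_1,\dots,u_n$ be its first $n+1$ vertices. We prove that they form a $(k+1,n)$-comet in the underlying graph of $G$.

### Stage I: a $(k,n)$-comet

**Lemma 8.1.** *If $i\prec j$, then $R\models w_{i,j}(u_i,u_j)$.*

*Proof.* The databases agree on the views, so $R$ has a walk from $a$ to $b$, through $u_i$, $u_j$ and $u_n$, whose consecutive parts spell words of $P_{0,i}$, $P_{i,j}$, $P_{j,n}$ and $\mathit{Init}$. The first part is omitted if $i=0$, and the third if $j=n$. The whole word has length at most $3n+m+1$ and is not in $F$, so it is legal. If it were cold, it would be $q$, by (1). Hence it is warm. ∎

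**Lemma 8.2.** *The vertices $u_0,\dots,u_n$ form a $(k,n)$-comet.*

*Proof.* Suppose that $u_i=u_j$ with $i<j$. Follow the walk spelling $q$, but go twice around the part from $u_i$ to $u_j$. In the new word, an arc entering node $j$ is followed by an arc leaving node $i$. This is an illegal word of length at most $2n+2$ from $a$ to $b$, which is impossible. So the $u_i$ form a path.

Clearly $u_1,\dots,u_5$ are within distance 5 of $u_0$. For $6\le i\le k$, Lemma 8.1 gives $R\models B_i(u_0,u_i)$, and so $G\models B_i(u_0,u_i)$. The green witness cannot spell $w_{0,i}$, because then $w_{0,i}c_{i,n}\iota_Ce\in F$ would lead from $a$ to $b$. It therefore spells a word of $Z_i$, and has length at most 5. ∎

### Stage II: the error travels back

Call a vertex *confused* if it has an outgoing $\Gamma'$-edge in $G$ and an outgoing $\Gamma'$-edge in $R$ of the same temperature.

**Lemma 8.3.**

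1. *If a walk from $u$, in either database, spells a word of $F$, then $u$ is confused.*
2. *If a plain view returns $(u,v)$ and $v$ is confused, then $u$ is confused.*

*Proof.* (1) The word is a view, so it leads from $u$ in both databases. Look at its first letter.

(2) Take a green and a red witness for $(u,v)$. Both are legal, so each has a single temperature. If the temperatures are equal, then $u$ is confused.

Otherwise, let $\tau$ be a temperature of edges leaving $v$ in both databases. One of the two witnesses has temperature $\bar\tau$. Extend it, in its own database, by an edge of temperature $\tau$. The resulting word is illegal and has length at most $\max(m,n)+1$, so (1) applies. ∎

**Lemma 8.4.** *The vertex $u_n$ is confused.*

*Proof.* Suppose not. Let $K$ be the set of vertices reachable from $u_n$ by a possibly empty chain of pairs returned by core views. By Lemma 8.3(2), no vertex of $K$ is confused. The green walk from $u_n$ spelling $\iota_Ce$ lies in $K$. We show that $K$ is safe for $u_n$, which contradicts Lemma 5.3.

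Take a realisation of a strand from $u_n$. Its word is a concatenation of legal view words. If it were illegal, one of these view words followed by the next letter would be in $F$. A vertex of the strand would then be confused, by Lemma 8.3(1). So the realisation is legal. Each of its positions has a kind, so by (S1) all its vertices are in $K$.

A cold edge leaves $u_n$ in $G$. Hence every $\Gamma'$-edge leaving $u_n$ in $R$ is warm. There is at least one such edge, because of the view $V_{\mathsf{put},\triangleright}$. So every $\Gamma'$-edge leaving $u_n$ in $G$ is cold. A legal word has the temperature of its first letter, so green realisations are cold and red ones are warm. ∎

### Stage III: one vertex more

The plain view $P_{k+2,n}$ returns $(u_{k+2},u_n)$. By Lemmas 8.3 and 8.4, the vertex $u_{k+2}$ is confused. Let $\tau$ be a temperature of $\Gamma'$-edges leaving it in both databases.

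By (2) and Lemma 8.1, there is a cold edge from $u_{k+1}$ to $u_{k+2}$ in $G$, and a warm one in $R$. Extend the one of temperature $\bar\tau$ by an edge of temperature $\tau$. We get an illegal word $w$ of length 2 that leads from $u_{k+1}$ to some vertex $z$. Since $\{w\}$ is a view,
$$G\models w(u_{k+1},z)\qquad\text{and}\qquad R\models w(u_{k+1},z).$$

By (2) and Lemma 8.1 again, $R$ has an edge from $u_0$ to $u_{k+1}$ labelled $w_{0,k+1}$. So the word $w_{0,k+1}w$ leads from $u_0$ to $z$ in $R$. It is illegal and has length 3, so it is a view, and it leads from $u_0$ to $z$ in $G$ too.

Thus $G$ has a walk of length 3 from $u_0$ to $z$ and a walk of length 2 from $u_{k+1}$ to $z$. In the underlying graph, $u_{k+1}$ is within distance 5 of $u_0$. Together with Lemma 8.2, this gives the $(k+1,n)$-comet. ∎

The proofs of Theorems 1.1 and 1.2 are now complete.

## 9 And where it has to stop

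### 9.1 Proof of Theorem 1.3

If path lengths are unbounded, apply Theorem 1.1. If they are bounded then, as the degree is bounded too, all connected components have at most $s$ vertices for some $s$.

Let $\mathcal C^\downarrow$ be the class of subgraphs of members of $\mathcal C$. By deleting or adding edges with unused letters, we see that a counterexample over $\mathcal C$ exists exactly when there is one over $\mathcal C^\downarrow$ that uses only the letters of the instance.

Describe a graph with components of size at most $s$ by the vector that counts its components of each isomorphism type. The vectors of $\mathcal C^\downarrow$ form a downward closed set. By Dickson's lemma its complement has finitely many minimal elements. So the set is defined by a Presburger formula, which depends only on $\mathcal C$.

Consider finite databases in which at most one vertex is marked $a$ and at most one is marked $b$. The *visible part* of such a database consists of the vertices occurring in answers to views, together with the view relations and the marks on these vertices. We claim that a counterexample exists if and only if there are marked databases $G,R$ over $\mathcal C^\downarrow$ such that:

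- their visible parts are isomorphic;
- $G$ has a $Q_0$-walk from a vertex marked $a$ to a vertex marked $b$, and $R$ has none.

Given a counterexample, mark $a$ and $b$ wherever they are present. Conversely, rename the vertices of $R$ so that the isomorphism becomes the identity and the invisible vertices of $R$ lie outside $G$. Let $a,b$ be the marked vertices of $G$. If $R\models Q_0(a,b)$, then both vertices belong to both databases. They are therefore visible and carry their marks in $R$, a contradiction.

Up to isomorphism there are finitely many connected marked databases with at most $s$ vertices over the letters of the instance. Introduce unknowns for the number of copies of each in $G$ and in $R$. The visible part of a database is the disjoint union of the visible parts of its components. Two finite structures are isomorphic exactly when they have equally many connected components of each type. So the first condition is a system of linear equations in the unknowns.

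The second condition, the restriction on marks and membership in $\mathcal C^\downarrow$ are Presburger conditions as well. Presburger arithmetic is decidable. ∎

### 9.2 Proof of Theorem 1.4

Let $\ell$ bound the lengths of all words in an instance. Given $(G,R,a,b)$, a *short walk* is a walk from $a$ to $b$, of length at most $\ell$, that may use both green and red edges. Call the tuple a *local counterexample* if:

- $G\models Q_0(a,b)$ and $R\not\models Q_0(a,b)$;
- whenever a one-coloured segment of a short walk leads from $u$ to $v$ and spells a word of a view $Q$, both databases satisfy $Q(u,v)$.

Take the set of instances that have a local counterexample with at most $(2d+1)^{2\ell}$ vertices. Only the letters of the instance matter, so this set is decidable.

Suppose that an instance has a counterexample with both underlying graphs of degree at most $d$. Restrict it to the vertices within distance $2\ell$ of $a$ in the union of these graphs. There are at most $(2d+1)^{2\ell}$ of them. They include all short walks and all the required witnesses. So the instance is in our set.

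Conversely, start with a local counterexample. Whenever a view $Q$ returns $(u,v)$ in only one database, add to the other a walk from $u$ to $v$, with fresh inner vertices, that spells a *longest* word of $Q$. Schedule these repairs so that every disagreement is eventually treated. In the limit the two databases agree on all views.

We claim that no short walk ever uses an added edge. Consider the first repair after which one does. The inner vertices of the new walk are fresh, so the short walk traverses the new walk in full each time it uses it. Replace each traversal by the walk that witnessed $Q(u,v)$ before the repair. This does not increase the length. We obtain a short walk that existed before the repair, and hence consists of original edges. The witness is a one-coloured segment of it, so $Q(u,v)$ held in both databases from the beginning. But then no repair was made for it, a contradiction.

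A red $Q_0$-walk from $a$ to $b$ would be short, so none is ever created. The limit is a counterexample, possibly infinite, and determinacy over all databases fails. ∎
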